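# A Short Proof of the Equivalence between Quantum Local Differential Privacy and Quantum Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angrisani and Kashefi showed that quantum local differential privacy and quantum statistical queries have the same learning power. Their proof of the harder direction, like its classical predecessor, analyzes a rejection sampler driven by noisy estimates. We replace this analysis with an exact identity: an $\varepsilon$-private measurement can be sampled from at most $\lceil e^\varepsilon\rceil-1$ two-outcome measurements, drawn at random in advance. A union bound then finishes the simulation. The argument also covers interactive algorithms, and it bounds the number of queries in the worst case.

## 1 Introduction

What can be learned from data depends on how the learner may access it. In the *probably approximately correct* (PAC) model [1], the learner approximates an unknown Boolean function from random labelled examples. In the *quantum* PAC model [2], it receives superpositions of such examples. This paper concerns two ways of restricting that access.

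**Statistical query model.** A *statistical query* (SQ) learner [3] sees only approximate averages of functions of its choice. A *quantum statistical query* (QSQ) learner [4] sees approximate expectation values of measurements of the quantum example.

**Differential privacy.** Differential privacy [5] limits the influence of any single record. In the *local* model, each record is randomized before the learner sees it. Kasiviswanathan et al. [6] proved that local learning and SQ learning are equivalent. Building on the nearly trivial measurements of [7], Angrisani and Kashefi [8] defined *quantum local differential privacy* (QLDP) and obtained the quantum equivalence.

The main task is to sample the outcome of a private measurement using statistical queries. In [6], in [8] and in its revised version [9], this is done by rejection sampling with noisy acceptance probabilities. That argument needs multiplicative estimates of the outcome probabilities and a check that the acceptance probabilities remain valid. It then bounds the probability of stopping, the output law conditioned on stopping, and the expected number of rounds.

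**Our contribution.** We prove the three theorems of [8] without these estimates. The idea is easiest to see when $e^\varepsilon\le2$, which is all that the learning equivalence needs. The elements of a private measurement then split as
$$E_w=\mu_wF_w+\mu_w\mathbb I,\qquad 0\le F_w\le\mathbb I .$$
Pick $w$ with probability $\mu_w$ and keep it with probability $\mathrm{Tr}(F_w\rho)$. This produces the first term and costs one query. If nothing is kept, sample from the second term, which does not depend on $\rho$. For larger $\varepsilon$ we repeat the step, and each repetition lowers $\lceil e^\varepsilon\rceil$ by one.

Several ingredients have precedents. Exact sampling with one retry appears in Dwivedi et al. [10, Proposition 3.1]. The closest work in privacy is by Bang and Lee [11]. They reproduce a classical private report exactly from two shared samples, and use a flow argument to show that finitely many samples suffice for larger likelihood ratios. An earlier one-bit scheme [12] allows erasures. Updating the target after a rejection is the idea of the greedy sampler of [13], and separating the input-independent part of a randomizer is used in [14, 15]. What we add is the induction in Lemma 1, where the remainder is again a measurement known in advance, and its application to statistical queries. The easy direction is standard randomized response [16]; see [17] for a recent quantum treatment.

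## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Besides Markov's inequality, we use only Hoeffding's inequality [18]: if $\bar Y$ is the average of $N$ independent variables in $[0,1]$, then each of the events $\bar Y\ge\mathbb E\bar Y+s$ and $\bar Y\le\mathbb E\bar Y-s$ has probability at most $e^{-2Ns^2}$ for $s>0$.

### 2.1 Quantum computing

A *measurement* is a list $M=(E_1,\dots,E_k)$ of positive semidefinite matrices with sum $\mathbb I$. On a state $\rho$ it returns $w\in[k]$ with probability $\mathrm{Tr}(E_w\rho)$, so its mean is $\mathbb E[M(\rho)]=\sum_w w\,\mathrm{Tr}(E_w\rho)$. For $0\le F\le\mathbb I$, the *test* $F$ is the measurement $(\mathbb I-F,F)$. It *passes* when the second outcome occurs, which has probability $\mathrm{Tr}(F\rho)$.

Our algorithms exchange only classical messages with their oracles. In the analysis we may therefore regard each message as a function of the earlier ones and of fresh randomness. A simulated algorithm is stopped if it exceeds its resource bounds.

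### 2.2 Quantum statistical queries

The definitions below follow [8].

**Definition 1 (QSQ oracle).** *Given a measurement $M$ and a tolerance $\tau$, the oracle $QSQ_\rho$ returns an arbitrary number within $\tau$ of $\mathbb E[M(\rho)]$.*

A QSQ algorithm is *nonadaptive* if it fixes all its queries before seeing any answer.

### 2.3 Quantum differential privacy

**Definition 2 (Trivial measurement).** *A measurement is $\varepsilon$-trivial if $\mathrm{Tr}(E_w\rho)\le e^\varepsilon\,\mathrm{Tr}(E_w\sigma)$ for all outcomes $w$ and all states $\rho,\sigma$.*

**Definition 3 (QLDP oracle).** *A query to $QL_{\rho^{\otimes n}}$ names a register $j\in[n]$ and an $\eta$-trivial measurement, and has cost $\eta$. The answer is the outcome of that measurement on $\rho$. An algorithm is $\varepsilon$-QLDP if it accesses $\rho$ only through this oracle and the costs on each register sum to at most $\varepsilon$.*

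As in [8], every query acts on a fresh copy of $\rho$, even when a register is named again. A QLDP algorithm is *noninteractive* if it fixes all its queries before seeing any answer.

### 2.4 Quantum PAC learning

Let $\mathcal C$ be a class of functions $\{0,1\}^d\to\{0,1\}$ and let $\mathcal X$ be a distribution on $\{0,1\}^d$. For $c\in\mathcal C$, let $\rho_c$ be the density matrix of $\sum_x\sqrt{\mathcal X(x)}\,|x,c(x)\rangle$. A *learner* receives $\alpha,\beta\in(0,1)$. For every $c\in\mathcal C$ it must output, with probability at least $1-\beta$, a Boolean function $h$ with error $\Pr_{x\sim\mathcal X}[h(x)\ne c(x)]\le\alpha$. "Polynomial" means polynomial in $d$, $1/\alpha$, $\log(1/\beta)$ and, where present, $1/\varepsilon$.

**Definition 4 (QSQ learning).** *A QSQ learner makes polynomially many queries to $QSQ_{\rho_c}$, each with polynomially many outcomes and at least inverse polynomial tolerance.*

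**Definition 5 (QLDP learning).** *A QLDP learner also receives $\varepsilon>0$. It is an $\varepsilon$-QLDP algorithm with access to $QL_{\rho_c^{\otimes n}}$, where $n$ is polynomial.*

The bound on outcomes in Definition 4 is implicit in [8], where simulating a query with $k$ outcomes costs a factor $k^2$. Definition 5 has no such bound.

A learner is *efficient* if it runs in polynomial time, including the time to specify and perform its measurements. A measurement is a list, so an efficient learner uses polynomially many outcomes. Remark 2 treats more succinct descriptions.

## 3 The equivalence

Both simulations go through tests. We begin with the easy one.

**Theorem 1 (From QSQ to QLDP).** *Let $\mathcal A$ make at most $t$ queries to $QSQ_\rho$, with outcomes in $[k]$ and tolerance at least $\tau$. For $\gamma,\beta\in(0,1)$, there is a $\ln\frac{1+\gamma}{1-\gamma}$-QLDP algorithm that makes at most*
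$$n=t\left\lceil\frac{k^2\ln(2t/\beta)}{2\gamma^2\tau^2}\right\rceil$$
*queries to $QL_{\rho^{\otimes n}}$ and, with probability at least $1-\beta$, answers all queries of $\mathcal A$ within tolerance. It is noninteractive if $\mathcal A$ is nonadaptive.*

The privacy parameter is at most the value $\ln\frac{1+\gamma k}{1-\gamma}$ in [8, Theorem 1].

*Proof.* Given a query $M=(E_1,\dots,E_k)$, consider the test
$$F=\frac{1-\gamma}{2}\,\mathbb I+\frac\gamma k\sum_w wE_w .$$
On any state, both of its outcomes have probability between $\frac{1-\gamma}2$ and $\frac{1+\gamma}2$. Hence it is $\ln\frac{1+\gamma}{1-\gamma}$-trivial. Apply it to $N=n/t$ unused registers, let $\bar Y$ be the fraction of passes, and answer $\frac k\gamma\big(\bar Y-\frac{1-\gamma}2\big)$. This answer has mean $\mathbb E[M(\rho)]$. Conditionally on the past, Hoeffding's inequality shows that it is off by more than $\tau$ with probability at most $2e^{-2N\gamma^2\tau^2/k^2}\le\beta/t$. Sum over the queries. □

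The converse rests on the following lemma.

**Lemma 1.** *Let $m\ge0$ be an integer, and let $M$ be a measurement with elements*
$$E_w=\mu_w(\mathbb I+mF_w),\qquad \mu_w>0,\quad 0\le F_w\le\mathbb I. \tag{1}$$
*The outcome of $M$ on an unknown state $\rho$ can be sampled exactly using at most $m$ tests on fresh copies of $\rho$, all chosen before any is performed.*

*Proof.* We use induction on $m$. If $m=0$, output $w$ with probability $\mu_w$.

Let $m\ge1$ and $\mu=\sum_w\mu_w$. Summing (1) over $w$ gives $\mu\le1$ and
$$\sum_w\mu_wF_w=(1-z)\,\mathbb I,\qquad\text{where } z=1-\frac{1-\mu}{m}>0. \tag{2}$$
Set $E'_w=\frac{\mu_w}{z}\big(\mathbb I+(m-1)F_w\big)$, so that
$$E_w=\mu_wF_w+zE'_w. \tag{3}$$
By (2) and (3), the $E'_w$ sum to $\mathbb I$. They form a measurement $M'$ of the form (1) with $m-1$ in place of $m$.

Pick $w$ with probability $\mu_w$, or nothing with probability $1-\mu$. If $w$ is picked and the test $F_w$ passes, output $w$. By (2), this step gives no output with probability exactly $z$. In that case output a sample of $M'$, obtained by induction. By (3), the overall probability of $w$ is $\mathrm{Tr}(E_w\rho)$. Since $M'$ is known beforehand, its tests can also be chosen at the start. □

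**Theorem 2 (From QLDP to QSQ).** *Let $\varepsilon>0$, and let $\mathcal A$ be an $\varepsilon$-QLDP algorithm making at most $t$ queries to $QL_{\rho^{\otimes n}}$. Put $m=\lceil e^\varepsilon\rceil-1$. For $\beta\in(0,1)$, there is a QSQ algorithm $\mathcal B$ that makes at most $tm<te^\varepsilon$ queries of tolerance $\tau=\beta/(2t)$ and whose output is within statistical distance $\beta$ of that of $\mathcal A$. It is nonadaptive if $\mathcal A$ is noninteractive.*

This contains [8, Theorem 2], which asks for $O(te^\varepsilon)$ queries in expectation and tolerance $\beta/(3t)$ when $\mathcal A$ is noninteractive.

*Proof.* Take a measurement submitted by $\mathcal A$ and ignore its zero elements. Let $\mu_w$ be the least eigenvalue of $E_w$. Definition 2, applied to eigenvectors, gives
$$\mu_w\mathbb I\le E_w\le e^\varepsilon\mu_w\mathbb I\le(m+1)\mu_w\mathbb I .$$
So (1) holds, and Lemma 1 replaces each query by at most $m$ tests without changing the output distribution. Realize each test $F$ by drawing a fresh uniform $u\in[0,1]$ and passing if $u\le\mathrm{Tr}(F\rho)$. Call this the *ideal run*.

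The algorithm $\mathcal B$ does the same with an estimate in place of each threshold $\mathrm{Tr}(F\rho)$. It queries the measurement $(\mathbb I-F,0,\dots,0,F)$ with $m+1$ outcomes. This has mean $1+m\,\mathrm{Tr}(F\rho)$, so the answer gives the threshold to within $\tau/m$.

Give the two runs the same randomness. Whatever valid answers the oracle returns, the runs agree unless some $u$ in the ideal run lies within $\tau/m$ of its threshold. This event has probability at most $tm\cdot2\tau/m=\beta$. If $\mathcal A$ is noninteractive, all tests, and hence all queries of $\mathcal B$, can be chosen at the start. □

**Remark 1 (The number of outcomes).** The queries of $\mathcal B$ have $\lceil e^\varepsilon\rceil$ outcomes, however many outcomes $\mathcal A$ uses. If only two-outcome queries are allowed, the same proof works with tolerance $\beta/(2tm)$. For comparison, [6] and [9] use tolerance $\Theta(\beta/(te^{2\varepsilon}))$ for bounded queries.

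The proof in [8] uses two-outcome queries of tolerance $\beta/(3t)$, but it treats additive errors as multiplicative ones. In fact such queries cannot suffice for large $\varepsilon$, even when $t=1$. On the basis $|i,b\rangle$, with $i\in[K]$ and $b\in\{0,1\}$, take
$$E_{i,b}=\tfrac12|i,b\rangle\langle i,b|+\tfrac1{4K}\mathbb I,\qquad \rho_x=\tfrac1K\sum_i|i,x_i\rangle\langle i,x_i|,$$
with $x$ uniform in $\{0,1\}^K$. Here $e^\varepsilon=2K+1$, and the outcome satisfies $b=x_i$ with probability $3/4$. For any fixed test, the exact answer for the state $\mathbb I/(2K)$ is valid for $\rho_x$ except with probability at most $2e^{-2K\tau^2}$, by Hoeffding's inequality. Let the oracle give this answer whenever it is valid. For fixed $\tau$, a simulator making $O(K)$ queries in expectation then agrees with a run independent of $x$, except with probability $o(1)$. It thus achieves $b=x_i$ with probability only $1/2+o(1)$.

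## 4 Implications for quantum local learning

We now deduce [8, Theorem 3].

**Theorem 3.** *For every concept class $\mathcal C$ and distribution $\mathcal X$, a QLDP learner exists if and only if a QSQ learner exists. Moreover:*

1. *an efficient QSQ learner yields an efficient QLDP learner;*
2. *an efficient QLDP learner yields an efficient QSQ learner;*
3. *nonadaptive QSQ learners yield noninteractive QLDP learners, and conversely.*

In [8] this is stated as a direct consequence of the two simulations. We include the routine details that such a deduction needs.

*Proof.* **From QSQ to QLDP.** Run the QSQ learner with failure probability $\beta/2$. Apply Theorem 1 with failure probability $\beta/2$ and $\gamma=\tanh(\varepsilon/2)$. The result is $\varepsilon$-QLDP, and $n$ is polynomial because $1/\gamma\le1+2/\varepsilon$. To perform the test $F$, run $M$ and, on outcome $w$, pass with probability $\frac{1-\gamma}2+\frac{\gamma w}k$. This gives item 1 and the first half of item 3.

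**From QLDP to QSQ.** Run the QLDP learner with $\varepsilon=1/3$, accuracy $\alpha/4$ and failure probability $1/24$. Suppose for now that it makes at most $t$ queries, with $t$ polynomial. Apply Theorem 2 with statistical distance $1/24$. Here $m=1$, so we make at most $t$ two-outcome queries of tolerance $\tau=1/(48t)$.

To reduce the failure probability to $\beta$, take the majority vote of the hypotheses from $r=\lceil32\ln(1/\beta)\rceil$ parallel repetitions. Call a repetition *good* if its ideal run has error at most $\alpha/4$ and has no $u$ within $\tau$ of its threshold. In a good repetition the real and ideal hypotheses coincide. Goodness does not involve the oracle's answers, so the repetitions are good independently, each with probability at least $7/8$. By Hoeffding's inequality, at least $3r/4$ are good, except with probability $e^{-r/32}\le\beta$.

In that case, wherever the majority is wrong, at least $r/4$ good hypotheses are wrong. On average over $x\sim\mathcal X$, at most $r\alpha/4$ good hypotheses are wrong. By Markov's inequality the majority has error at most $\alpha$. Voting needs no queries, so the second half of item 3 follows.

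**Many cheap queries.** An inefficient learner might divide its budget among superpolynomially many queries. We thin these out, as in [15]. For a query of cost $\eta\le1/3$, the tests above satisfy $F_w\le(e^\eta-1)\mathbb I\le3\eta\,\mathbb I$. So we may perform the test $F_w/(3\eta)$ with probability $3\eta$, and otherwise declare that $F_w$ did not pass. These coins can be tossed when the tests are chosen.

The costs total at most $n/3$, so at most $n$ tests remain in expectation. Stop if more than $24n$ are needed, which has probability at most $1/24$, and count a stopped ideal run as not good. The argument above now applies with $t=24n$, and a repetition is still good with probability at least $1-3/24=7/8$.

**Efficiency.** For an efficient learner, $t$ and the number $k$ of outcomes are polynomial, and we can avoid computing eigenvalues. Estimate the passing probabilities of the tests $E_1+\dots+E_j$, for all $j<k$, to within $\tau/k$. Each test just runs $M$ and compares the outcome with $j$. Draw a uniform $u\in[0,1]$ and return the least $j$ whose estimate is at least $u$, or $k$ if there is none.

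With exact values this samples $M$ exactly. The estimates give the same result unless $u$ is within $\tau/k$ of one of those values. That event has probability at most $2\tau$ per query, as before, so the same majority vote proves item 2. □

The simulations do not depend on $\mathcal X$, so the theorem also holds for distribution-free learning.

**Remark 2 (Succinct measurements).** One could let an efficient QLDP learner describe a measurement with exponentially many outcomes by a circuit. If the QSQ learner may do the same, item 2 still holds. A query with $k+1$ outcomes and tolerance $\tau$ gives precision $\tau/k$, and $j$ can be found by binary search.

Two-outcome queries suffice, and nonadaptivity is preserved, under the analogue of the *transparency* assumption of [6]. Put $q_w=\langle0|E_w|0\rangle$ and assume that, given $w$, the test $T_w=e^{-\varepsilon}E_w/q_w$ can be implemented efficiently. Its passing probability is the acceptance probability that rejection sampling also needs. For $\varepsilon=1/3$ we have $e^{2\varepsilon}<2$, so (1) holds with
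$$m=1,\qquad \mu_w=e^{-\varepsilon}q_w,\qquad F_w=e^{2\varepsilon}T_w-\mathbb I .$$
The indices in Lemma 1 are then drawn by running $M$ on $|0\rangle$, and one query to $T_w$ of tolerance $\tau/2$ gives the threshold to within $\tau$.

## 5 Discussion and future work

Rejection sampling rests on the upper bound that privacy places on outcome probabilities. Our proof also exploits the lower bound, which supplies a known distribution to use when no test passes. The sampler therefore has a fixed length, and the oracle's error enters only through a union bound.

Two questions remain outside this argument. We do not know an efficient simulation by two-outcome queries for succinct measurements that are not transparent. We also rely, as [8] does, on a fresh copy for every query. The question raised there about adaptive measurements of a single, progressively disturbed copy is not addressed here.
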